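# The Risk of Orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression with many regressors becomes a problem of estimating many means once the regressors are orthogonalized. Abadie and Kasy (2017) use this step to extend their analysis of ridge, lasso and pretest to prediction. This article determines what the step costs when the regression is sparse. We take independent normal regressors and far more observations than regressors, so that the design is nearly orthogonal from the start. Thresholding the least squares coefficients then removes all but a vanishing fraction of the risk of least squares. We show that no componentwise estimator does so after any orthogonalization, and we find the smallest fraction that can remain. If the population $R^2$ is at most $4/5$, it equals $R^2/(4-3R^2)$, and symmetric orthogonalization attains it. Above $4/5$, symmetric orthogonalization is strictly suboptimal and the fraction is the value of a convex program. The lower bound covers ridge, lasso and pretest with any data-driven regularization parameter. We also derive the exact worst-case risk.

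## 1 Introduction

A researcher who wants to regularize a regression with many regressors has a convenient option. She can replace the regressors by an orthonormal basis of their span, compute the least squares coefficients in that basis, and shrink them one at a time. Abadie and Kasy (2017, henceforth AK) show that this turns prediction into the estimation of many independent means. For that problem they characterize the best shrinkage function, and they prove that data-driven regularization parameters perform as well as oracle choices.

The reduction is exact, but it changes the coefficients being shrunk, and there are many bases to choose from. This article asks how low the risk can be made when the basis and the shrinkage functions are both chosen optimally.

**Setup.** We study a case that appears favorable to orthogonalization. There are $n$ regressors, independent in the population, and $N\gg n$ observations, so the sample second moment matrix converges to the identity. Only $s\ll n$ coefficients are nonzero. Risk is expressed as a fraction of the risk of least squares. Soft thresholding of the original coefficients drives this fraction to zero.

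**The risk of orthogonalized estimators.** Our main result is the exact limit of the smallest risk attainable after orthogonalization, in the spike and normal model of AK. The basis may be any function of the regressors, and each coordinate may have its own estimating function. For $R^2\le 4/5$ the limit is
$$\frac{R^2}{4-3R^2}.$$
The symmetric orthogonalization in Appendix A.1 of AK attains this value, so in this range their choice cannot be improved. For $R^2>4/5$ it can, and we construct asymptotically optimal replacements. The limit does not depend on how fast $N/n$ grows or $s/n$ falls. It is also unchanged if the true zeros are revealed once the basis has been chosen.

**Data-driven regularization.** The lower bound applies to ridge, lasso and pretest even when the regularization parameter minimizes realized loss. A bound of order $R^2$ holds for every $N\ge n$ and every $s$, including regressions with one relevant regressor.

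**Roadmap.** Section 2 describes the model and related work. Section 3 derives optimal integrated and worst-case risk. Section 4 treats data-driven regularization. Section 5 gives extensions, and Section 6 concludes. All proofs are in the appendix.

## 2 Setup

We observe $(Y,W)$, where
$$Y=W\beta+\epsilon,\qquad \epsilon\mid W\sim N(0,I_N),$$
and $W$ is an $N\times n$ matrix of independent standard normal entries, with $N\ge n$. Let $\Omega=W'W/N$ and $\tau=\sqrt{n/N}$.

**Orthogonalized estimators.** An *orthogonalization* is an $n\times n$ matrix $A$ with $A'A=\Omega$. Equivalently, $A=U\Omega^{1/2}$ with $U$ orthogonal. It may depend on $W$ in any way, but not on $Y$. The new regressors $V=WA^{-1}$ satisfy $V'V/N=I_n$, and every orthonormal basis of the column space of $W$ is of the form $V/\sqrt N$. The studentized least squares coefficients are
$$X=V'Y/\sqrt N=\mu+Z,\qquad \mu=\sqrt N A\beta,\qquad Z\sim N(0,I_n).$$
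A *componentwise estimator* sets $\widehat\mu_i=m_i(X_i)$ and $\widehat\beta=A^{-1}\widehat\mu/\sqrt N$. The functions $m=(m_1,\dots,m_n)$ are arbitrary and may depend on $W$.

**Loss and risk.** The loss is
$$L_n=\frac1n\|\widehat\mu-\mu\|^2=\frac1n\|W(\widehat\beta-\beta)\|^2,$$
which has the same meaning in every basis. All risks are conditional on $W$, and limits in probability refer to the distribution of $W$. *Compound risk*, $R_n(A,m,\beta)$, is expected loss given $\beta$. It equals one for least squares.

*Integrated risk*, $\bar R_n(A,m)$, averages compound risk over a *spike and normal distribution with parameters* $(s,\rho)$. The support $J$ of $\beta$ is a uniformly drawn set of $s$ indices, and the nonzero coefficients are independent $N(0,\rho/s)$. We fix the size of the support, rather than its expectation, to include the case of exactly one relevant regressor. Since $E\|\beta\|^2=\rho$, the population coefficient of determination is $R^2=\rho/(1+\rho)$.

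Unless stated otherwise, $\rho>0$ is fixed and
$$n\to\infty,\qquad n/N\to0,\qquad s\to\infty,\qquad s/n\to0.\tag{1}$$

### 2.1 Examples

**Symmetric orthogonalization.** AK take $A=\Omega^{1/2}$. Pretest in this basis corresponds to thresholding the CAR scores of Zuber and Strimmer (2011).

**Gram–Schmidt.** Here $A$ is upper triangular. This is a common choice in series regression.

**Principal components.** Here the rows of $A$ are scaled eigenvectors of $\Omega$. Examples are the forecasts of Stock and Watson (2012) and the weighted-average least squares estimator of Magnus, Powell and Prüfer (2010).

### 2.2 Statistical literature

It is well understood that a change of basis can destroy sparsity. Kolesár, Müller and Roelsgaard (2023) show that a random rotation of the regressors rarely admits a sparse representation. Nouraie and Muller (2026) point out that each way of whitening a design makes lasso penalize a different linear image of $\beta$. Kessy, Lewin and Strimmer (2018) compare whitening transformations by criteria such as closeness to the original variables, which favors the symmetric choice. Donoho (1993) shows that, for parameter sets invariant under sign changes, the original basis is essentially the best one for diagonal estimators. In our setting the original basis is not available, because it is not exactly orthogonal.

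Several lower bounds concern other restricted classes of estimators. Warmuth et al. (2024) treat rotation-invariant procedures, whereas ours may use the original coordinates. Zhang, Wainwright and Jordan (2017), Kelner et al. (2021) and Pathak and Ma (2024) treat separable penalties, preconditioned lasso and lasso, respectively, on ill-conditioned designs. We know of no earlier lower bound on risk over all orthogonalizations of a nearly orthogonal design, nor of a determination of the best one.

The proofs borrow two ideas. One is to count sign patterns of polynomials to show that a random matrix is far from all sparse plus low-rank matrices, as in work on matrix rigidity and sign rank (Valiant, 1977; Alon, Frankl and Rödl, 1985). The other is to weaken dependence by conditioning on a few random coordinates (Montanari, 2008; Raghavendra and Tan, 2012).

## 3 The risk function

To see why orthogonalization is costly, expand the symmetric choice:
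$$\mu\approx\sqrt N\beta+\tfrac12\sqrt N(\Omega-I_n)\beta.$$
Sample correlations are of order $N^{-1/2}$, and so are standard errors. A coordinate with $\beta_i=0$ therefore has $\mu_i$ approximately $N(0,\rho/4)$, however large $N$ is. The question is how much of this leakage another basis can avoid.

### 3.1 Componentwise risk

Given $J$, the mean $\mu_i$ is centered normal with variance
$$v_i=\frac{\rho N}{s}\sum_{j\in J}A_{ij}^2.$$
Let $h(v)=v/(1+v)$, and let $[x]_t=\max\{-t,\min\{x,t\}\}$.

**Lemma 1 (Componentwise risk).**

*(i) $\bar R_n(A,m)\ge n^{-1}\sum_iE[h(v_i)]$, even if $m$ depends on $J$.*

*(ii) Let $B$ retain the $k$ entries of largest magnitude in each row of $A$, with zeros elsewhere. Let $g_i$ be row $i$ of $(A-B)/\tau$. Then*
$$E[h(v_i)]\ge\frac{h(\rho\|g_i\|^2)}{1+n/(sk)}.$$

*(iii) For $c\in[0,1]$, the mean squared error of $m_i(x)=x-c[x]_t$ given $\mu_i$ is at most*
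$$\min\left\{1+t^2,\ (1-c)^2+c^2\mu_i^2+2(1+\mu_i^2)/t^2\right\}.$$

By (i) and (ii), low risk requires a square root of $\Omega$ with nearly sparse rows. The function in (iii) is the limited translation rule of Efron and Morris (1971), which is also the lava estimator of Chernozhukov, Hansen and Liao (2017). It acts like ridge near zero and like lasso in the tails.

### 3.2 The optimal orthogonalization

Let $K(x,y)=x^2y^2/(x^2+y^2)$, with $K(0,0)=0$. For a probability measure $\nu$ on $[0,1]$, define
$$Q_\rho(\nu)=\int(1-x)^2\,d\nu(x)+\frac\rho2\iint K(x,y)\,d\nu(x)\,d\nu(y),\qquad \Psi(\rho)=\min_\nu Q_\rho(\nu).$$

**Theorem 1 (Optimal integrated risk).** *Under (1),*
$$\inf_{A,m}\bar R_n(A,m)\ \overset{p}{\to}\ \Psi(\rho).$$
*The limit is the same if $m$ may depend on $J$.*

The formula has the following interpretation. Write $\xi_{ij}=\sqrt N\Omega_{ij}$ for $i\ne j$. An orthogonalization near the identity must divide $\xi_{ij}$ between two coordinates, since $\sqrt N(A_{ij}+A_{ji})\approx\xi_{ij}$. If coordinate $i$ is shrunk by a fraction $c_i$, its noise costs $(1-c_i)^2$ and its leakage is weighted by $c_i^2$. The cheapest division then costs $K(c_i,c_j)\xi_{ij}^2$, and $\nu$ is the distribution of the $c_i$. Most of the proof goes into showing that no other basis, however adapted to $W$, does better.

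**Proposition 1 (Transition at $R^2=4/5$).** *The functional $Q_\rho$ is convex, and:*

*(i) if $\rho\le4$, then $\Psi(\rho)=\rho/(4+\rho)=R^2/(4-3R^2)$;*

*(ii) if $\rho>4$, then $\Psi(\rho)<\rho/(4+\rho)$;*

*(iii) as $\rho\to\infty$, $\Psi(\rho)=1-\dfrac{4\log\rho}{\pi\rho}+O(1/\rho)$.*

When the signal is strong, it pays to shrink some coordinates only slightly and to direct most of the leakage toward them. The construction is in Lemma A.5. It resembles the weighted orthogonalization of Carlson and Keller (1957).

**Proposition 2 (Standard orthogonalizations).** *Under (1), $\inf_m\bar R_n(A,m)$ converges in probability to $\rho/(4+\rho)$ for symmetric orthogonalization, to $1-\rho^{-1}\log(1+\rho)$ for Gram–Schmidt, and to $1$ for principal components.*

Table 1 evaluates these limits. Its last column is explained in Section 5.3.

*Table 1. Limiting risk as a fraction of the risk of least squares*

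| $R^2$ | Symmetric (optimal) | Gram–Schmidt | Principal components | No orthogonalization |
|---|---|---|---|---|
| 0.2 | 0.059 | 0.107 | 1 | 0 |
| 0.5 | 0.200 | 0.307 | 1 | 0 |
| 0.8 | 0.500 | 0.598 | 1 | 0 |

### 3.3 Worst-case risk

A basis that treats coordinates unequally may be vulnerable to particular coefficient vectors. Let $\Theta$ be the set of $\beta$ with at most $s$ nonzero entries and $\|\beta\|^2\le\rho$.

**Theorem 2 (Optimal worst-case risk).** *Under (1),*
$$\inf_{A,m}\ \sup_{\beta\in\Theta}R_n(A,m,\beta)\ \overset p\to\ \begin{cases}\Psi(\rho)&\text{if }s/\sqrt n\to0,\\[2pt] \rho/(4+\rho)&\text{if }s/\sqrt n\to\infty.\end{cases}$$

For $s\gg\sqrt n$, symmetric orthogonalization is thus minimax among orthogonalizations at every $R^2$. For $s\ll\sqrt n$, the unequal treatment can be hidden by first rotating the regressors within blocks. The blocks must be much larger than $s$ to spread out every sparse vector, and much smaller than $n/s$ to leave it sparse.

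## 4 Data-driven regularization parameters

A regularization parameter selected by Stein's unbiased risk estimate or by cross-validation depends on all the data, so Theorem 1 does not cover it. The uniform consistency results of AK do not apply directly either, since $\mu_1,\dots,\mu_n$ are dependent. The bound nevertheless holds.

Let $\mathcal M$ be the set of ridge, lasso and pretest functions,
$$x/(1+\lambda),\qquad x-[x]_\lambda,\qquad x\,1(|x|>\lambda),\qquad \lambda\in[0,\infty].$$

**Theorem 3 (Arbitrary tuning).** *Under (1) and the spike and normal distribution,*
$$\inf_A E\left[\inf_{m\in\mathcal M}\frac1n\sum_{i=1}^n\big(m(X_i)-\mu_i\big)^2\,\Big|\,W\right]\ge\Psi(\rho)-o_p(1).$$

The inner infimum is taken after both $X$ and $\mu$ are realized. The theorem therefore covers every way of selecting $\lambda$ and of choosing among the three estimators.

## 5 Discussion and Extensions

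### 5.1 Arbitrary sample size and sparsity

Condition (1) is needed for the exact constant, but not for the order of magnitude of the lower bound.

**Theorem 4 (A bound for all $N$ and $s$).** *There is a universal constant $c_0>0$ such that the following holds with probability tending to one as $n\to\infty$, uniformly in $N\ge n$. For all $A$, all $1\le s\le n$ and all $\rho>0$, integrated risk is at least $c_0R^2$ for*

*(i) every componentwise estimator, and*

*(ii) every estimator, componentwise or not, for which each $\widehat\mu_i$ lies between $0$ and $X_i$.*

### 5.2 Correlated regressors

**Corollary 1 (Correlated regressors).** *Suppose that the rows of $W$ are independent $N(0,\Sigma)$, with $\Sigma\succeq aI_n$ for a fixed $a>0$. Then the lower bounds in Theorems 1 and 3 hold with $\Psi(a\rho)$ in place of $\Psi(\rho)$, and Theorem 4 holds with $h(a\rho)$ in place of $R^2$.*

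### 5.3 Comparison with thresholding the original coefficients

Pathak and Ma (2024, Theorem 2(b)) show that soft thresholding of the original least squares coefficients achieves
$$E\|\widehat\beta-\beta\|^2\le6\|\Omega^{-1}\|\,(s/N)\log(en/s)$$
for all $s$-sparse $\beta$. In our units its risk is at most $6\|\Omega\|\|\Omega^{-1}\|(s/n)\log(en/s)$, which vanishes under (1).

The whole of $\Psi(\rho)$ is therefore a cost of orthogonalizing. For $s=1$, $N\ge2n$ and fixed $R^2$, Theorem 4 shows that every orthogonalization raises risk by a factor of order at least $n/\log n$.

## 6 Conclusion

The guidance in AK on choosing among ridge, lasso and pretest refers to the distribution of the orthogonalized coefficients. Our results show that sparsity of the original coefficients does not carry over to that distribution, in any basis. A researcher who expects a sparse regression and has a well-conditioned design should regularize the original coefficients. If she does orthogonalize, then in the model studied here the symmetric choice minimizes integrated risk exactly when $R^2\le4/5$.

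The analysis has limits. The proofs use normality of the regressors. We do not find the exact constant when $s$ is bounded or $n/N$ does not vanish, and Theorem 3 does not cover nonparametric estimates of the shrinkage function. Finally, the basis is chosen without information on which regressors matter. Such information may come from the outcomes, or from the natural order of the terms in a series regression.

## Appendix

### A.1 Notation and standard results

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $C$ for constants that may change between occurrences. Clipping, $[\cdot]_\kappa$, acts on matrices entrywise. We use four standard facts.

**(F1)** With probability at least $1-2e^{-Nt^2/2}$, all singular values of $W/\sqrt N$ lie within $\tau+t$ of one (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** If $O$ is uniform on $SO(n)$ and $f$ is $a$-Lipschitz in Frobenius norm, then $P(|f(O)-Ef(O)|\ge t)\le2e^{-(n-2)t^2/(24a^2)}$ (Meckes, 2019, Theorem 5.17).

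**(F3)** A list of $q$ polynomials of degree at most $d$ in $p\le q$ real variables takes at most $(Cdq/p)^p$ sign vectors in $\{-,0,+\}^q$ (Warren, 1968; Pollack and Roy, 1993).

**(F4)** For $q$ independent observations and a class of sets of VC dimension $d$, the largest deviation of an empirical frequency from its mean has expectation at most $C\sqrt{d/q}$ (Vershynin, 2018, Theorem 8.3.23, whose proof does not need identical distributions). By the convex comparison in Hoeffding (1963, Section 6), the bound also holds for sampling without replacement.

Let $H=(\Omega-I_n)/\tau$, and let $\Lambda$ be the diagonal matrix of its eigenvalues. Call $\Lambda$ *regular* if
$$\|H\|\le4,\qquad |n^{-1}\operatorname{tr}H|\le n^{-1/4},\qquad |n^{-1}\operatorname{tr}H^2-1|\le n^{-1/4}.$$
This event has probability tending to one, uniformly in $N\ge n$. The first condition follows from (F1) with $t=\tau/5$, and the others from Chebyshev's inequality. Indeed, $\operatorname{tr}H$ has mean zero and variance two, and $E\operatorname{tr}H^2=n+1$. Also $\operatorname{var}(\operatorname{tr}H^2)=O(n)$, because $EH_{ij}^4=O(n^{-2})$ and entries with disjoint indices are independent.

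Except in the proof of Proposition 2, we condition on a regular $\Lambda$. Then $H$ is distributed as $O\Lambda O'$ with $O$ as in (F2), and so is $UHU'$ for each fixed orthogonal $U$. The map $O\mapsto O\Lambda O'$ is 8-Lipschitz. We have $EH_{11}=n^{-1}\operatorname{tr}H$ and, by sign symmetry, $EH_{12}=0$. Together with (F2) and the identity $nEH_{11}^2+n(n-1)EH_{12}^2=\operatorname{tr}H^2$, this gives
$$EH_{11}^2\to0,\qquad nEH_{12}^2\to1,\qquad n^2EH_{12}^4\le C.\tag{A.1}$$

### A.2 Proofs

**Proof of Lemma 1:** Given $J$ and $X_i$, the mean $\mu_i$ is normal with variance $h(v_i)$. This proves (i).

For (ii), let $S\ge0$ be a random variable with $\operatorname{var}S\le\varepsilon(ES)^2$. The Cauchy–Schwarz inequality gives $(ES)^2\le E[h(S)]\,E[S(1+S)]$, and hence
$$E[h(S)]\ge h(ES)/(1+\varepsilon).\tag{A.2}$$
Let $y$ be the $k$th largest of $A_{i1}^2,\dots,A_{in}^2$. Put $y_j=\min\{A_{ij}^2,y\}$ and $S=(\rho N/s)\sum_{j\in J}y_j\le v_i$. Then $ES=\rho\tau^{-2}\sum_jy_j\ge\rho\|g_i\|^2$. The events $\{j\in J\}$ are negatively correlated and $ky\le\sum_jy_j$, so
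$$\operatorname{var}\Big(\sum_{j\in J}y_j\Big)\le\frac sn\sum_jy_j^2\le\frac{s}{nk}\Big(\sum_jy_j\Big)^2.$$
Thus (A.2) applies with $\varepsilon=n/(sk)$.

For (iii), Stein's identity shows that the mean squared error is $1-2cP(|X_i|\le t)+c^2E[X_i]_t^2$. Now use $E[X_i]_t^2\le\min\{t^2,1+\mu_i^2\}$ and $P(|X_i|>t)\le(1+\mu_i^2)/t^2$. $\square$

The next four lemmas lead to the lower bound in Theorem 1. Call a sequence of nonrandom sets of $n\times n$ matrices *thin* if the $n$th set is covered by $e^{o(n^2)}$ images of polynomial maps of bounded degree in $o(n^2)$ real variables. Examples are a single nonrandom matrix, the matrices with at most $p_n=o(n^2)$ nonzero entries, and the matrices of rank at most $r_n=o(n)$. Sums, products, transposes and arbitrary scalar multiples of thin families are thin. In particular, setting an arbitrary set of rows to zero preserves thinness.

**Lemma A.1.** *Let $\mathcal T$ be thin, and fix $\kappa,\eta>0$.*

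*(i) The set $\{[T]_\kappa:T\in\mathcal T\}$ is covered by $e^{o(n^2)}$ balls of radius $\eta$ in the entrywise maximum norm.*

*(ii) The set $\{T\in\mathcal T:\|T\|_F\le2\sqrt n\}$ is covered by $e^{o(n^2)}$ Frobenius balls of radius $\eta\sqrt n$.*

**Proof:** Take a grid of mesh at most $\eta$ in $[-\kappa,\kappa]$. The signs of $T_{ij}-x$, over all entries and grid points $x$, determine $[T]_\kappa$ to within $\eta$. On each polynomial image these are the signs of $O(n^2)$ polynomials in $o(n^2)$ variables. So (F3) proves (i).

For (ii), write $\sqrt nT=[\sqrt nT]_\kappa+T_1$ with $\kappa$ large. By (i), the first term needs $e^{o(n^2)}$ Frobenius balls of radius $\eta n/2$. The matrix $T_1$ has at most $4n^2/\kappa^2$ nonzero entries and Frobenius norm at most $2n$. Choosing its support and then a Euclidean net requires at most $\exp(C_\eta n^2\kappa^{-2}\log\kappa)$ balls of radius $\eta n/2$. Since $\kappa$ is arbitrary, (ii) follows. $\square$

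A *weight matrix* $w$ has entries in $[0,1]$ and zero diagonal. Write
$$\|T\|_w^2=\frac1{n^2}\sum_{i,j}w_{ij}T_{ij}^2,\qquad \bar w=\frac1{n^2}\sum_{i,j}w_{ij},\qquad \xi^U=\sqrt n\,UHU'.$$

**Lemma A.2.** *Let $N\ge n$ be arbitrary and let $\mathcal T$ be thin. Let $\mathcal U$ and $\mathcal W$ be nonrandom sets of $e^{o(n^2)}$ orthogonal matrices and weight matrices, respectively. Fix $\eta\in(0,1)$. For large $n$, with probability at least $1-e^{-\eta^2n^2/C}$,*
$$\|\xi^U-T\|_w\ge\sqrt{\bar w}-\eta\qquad\text{for all }U\in\mathcal U,\ T\in\mathcal T,\ w\in\mathcal W.$$

**Proof:** By (A.1) and symmetry, there is a fixed $\kappa$ such that $\operatorname{var}([\xi^U_{ij}]_\kappa)\ge(1-\eta/4)^2$ for $i\ne j$ and large $n$. Lemma A.1(i) supplies $e^{o(n^2)}$ nonrandom matrices $\widetilde T$, one of which is within $\eta/4$ of any given $[T]_\kappa$. Clipping is a contraction, so
$$\|\xi^U-T\|_w\ge f-\eta/4,\qquad\text{where } f=\big\|[\xi^U]_\kappa-\widetilde T\big\|_w.$$
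For fixed $(U,\widetilde T,w)$, we have $Ef^2\ge(1-\eta/4)^2\bar w$, and $f$ is an $(8/\sqrt n)$-Lipschitz function of $O$. By (F2), $\operatorname{var}f=O(n^{-2})$, so $Ef\ge\sqrt{\bar w}-\eta/2$ for large $n$. By (F2) again, $P(f<Ef-\eta/4)\le2e^{-\eta^2n^2/C}$. A union bound completes the proof. $\square$

Given $A=U\Omega^{1/2}$ and an approximating matrix $B$, define
$$G=(A-B)/\tau,\qquad F=\sqrt n\,GA',\qquad D=\sqrt N\,AB'.$$
Let $a_i,b_i,g_i,u_i$ be the rows of $A,B,G,U$. For a fixed constant $\ell$, let $\mathcal I=\{i:\|g_i\|\le\ell\}$. Since $\|\Omega^{1/2}-I_n\|\le4\tau$,
$$\|u_i-b_i\|\le(\ell+4)\tau\qquad\text{for }i\in\mathcal I.\tag{A.3}$$

**Lemma A.3.** *Let $\tau\to0$, let $\mathcal B$ be thin, and let $\mathcal W$ be as in Lemma A.2. Uniformly over all orthogonal $U$, all $B\in\mathcal B$, and all $w\in\mathcal W$ supported on $\mathcal I\times\mathcal I$,*
$$\min\big\{\|F+F'\|_w^2,\ \|D+D'\|_w^2\big\}\ge\bar w-o_p(1).$$

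**Proof:** Off the diagonal, $\sqrt NAA'=\xi^U$. Put $\Delta=\sqrt NBB'-\sqrt n\,\tau GG'$. Substituting $B=A-\tau G$ gives, off the diagonal,
$$F+F'=\xi^U-\Delta,\qquad D=\xi^U-F',\qquad D+D'=\xi^U+\Delta.\tag{A.4}$$
A subscript $\mathcal I$ will indicate that rows outside $\mathcal I$ are set to zero.

We first replace $\Delta$ by a member of a thin family. The matrix $G_{\mathcal I}G_{\mathcal I}'$ is positive semidefinite with trace at most $\ell^2n$. Its spectral part with eigenvalues above $1/\tau$ has rank at most $\tau\ell^2n=o(n)$. The remainder has squared Frobenius norm at most $\ell^2n/\tau$. Dropping the remainder changes $\Delta$ by at most $\ell\sqrt\tau$ in $\|\cdot\|_w$, and what is left belongs to a thin family.

We next replace $U$ by a member of a small set. By (A.3), for large $n$ we have $\|U_{\mathcal I}-B_{\mathcal I}\|_F\le\eta\sqrt n$ and $\|B_{\mathcal I}\|_F\le2\sqrt n$. By Lemma A.1(ii), $U_{\mathcal I}$ lies in one of $e^{o(n^2)}$ nonrandom balls of radius $2\eta\sqrt n$. For each ball and each index set $\mathcal I$, select an orthogonal $\widetilde U$ with $\widetilde U_{\mathcal I}$ in that ball, if one exists. These selections form a nonrandom set $\mathcal U$ of size $e^{o(n^2)}$. The selection corresponding to $U$ satisfies
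$$\|\xi^U-\xi^{\widetilde U}\|_w\le\frac{2\|H\|}{\sqrt n}\,\|U_{\mathcal I}-\widetilde U_{\mathcal I}\|_F\le32\eta.$$
Lemma A.2 now gives $\|\xi^U\pm\Delta\|_w\ge\sqrt{\bar w}-33\eta-\ell\sqrt\tau$, uniformly, with probability tending to one. Since $\eta$ is arbitrary, the result follows. $\square$

**Lemma A.4.** *Let $\tau\to0$ and let $\mathcal B$ be thin. Uniformly over all $A$ and all $B\in\mathcal B$,*
$$\frac1n\sum_ih(\rho\|g_i\|^2)\ge\Psi(\rho)-o_p(1).$$

**Proof:** Let $c_i=1/(1+\rho\|g_i\|^2)$, and let $\nu$ be the empirical distribution of the $c_i$. Then
$$h(\rho\|g_i\|^2)=(1-c_i)^2+\rho c_i^2\|g_i\|^2.$$
Round $c_i$ down to a multiple $\tilde c_i$ of $1/n$. Set $w_{ij}=K(\tilde c_i,\tilde c_j)$ for distinct $i,j\in\mathcal I$, and $w_{ij}=0$ otherwise. There are at most $2^n(n+1)^n$ such matrices.

The kernel $K$ is nondecreasing and Lipschitz in each argument on $[0,1]^2$. It satisfies $x^2a^2+y^2b^2\ge K(x,y)(a+b)^2$ for all real $a,b$. Also $\sum_jF_{ij}^2\le n(1+4\tau)\|g_i\|^2$. Therefore, by Lemma A.3,
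$$\frac{1+4\tau}{n}\sum_ic_i^2\|g_i\|^2\ge\frac1{2n^2}\sum_{i,j}\big(c_i^2F_{ij}^2+c_j^2F_{ji}^2\big)\ge\frac12\|F+F'\|_w^2\ge\frac{\bar w}2-o_p(1).$$
For $i\notin\mathcal I$ we have $K(c_i,c_j)\le c_i^2\le(1+\rho\ell^2)^{-2}$. Thus $\bar w\ge\iint K\,d\nu\,d\nu-2(1+\rho\ell^2)^{-2}-O(1/n)$, and
$$\frac1n\sum_ih(\rho\|g_i\|^2)\ge Q_\rho(\nu)-\rho(1+\rho\ell^2)^{-2}-o_p(1).$$
Since $Q_\rho(\nu)\ge\Psi(\rho)$ and $\ell$ is arbitrary, the result follows. $\square$

For the upper bounds, fix $\nu$ with finite support in $(0,1]$. Take nonrandom $c_1,\dots,c_n$ in that support, with empirical distribution converging to $\nu$. For $1\le d=o(n)$, define
$$G^*_{ij}=\frac{c_j^2}{c_i^2+c_j^2}H_{ij},\qquad A^*=e^{\tau(G^*-H/2)}\,\Omega^{1/2},\qquad m_i^*(x)=x-c_i[x]_t,\quad t=(n/d)^{1/4}.$$
The matrix $G^*-H/2$ is antisymmetric, so $A^*$ is an orthogonalization. It is the symmetric one if $\nu$ is a point mass. Let
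$$\gamma(y)=\int\frac{x^2y^4}{(x^2+y^2)^2}\,d\nu(x),\qquad\text{so that}\qquad\int\gamma\,d\nu=\frac12\iint K\,d\nu\,d\nu.$$

**Lemma A.5.** *If $\tau\to0$, then uniformly over $d$-sparse $\beta$,*
$$R_n(A^*,m^*,\beta)\le\int(1-x)^2d\nu(x)+\sum_j\gamma(c_j)\beta_j^2+o_p(1)\,(1+\|\beta\|^2).$$

**Proof:** The matrix $G^*$ consists of boundedly many blocks of $H$, each multiplied by a number in $[0,1]$. Hence $\|G^*\|=O(1)$, and $A^*=I_n+\tau G^*+O(\tau^2)$ in operator norm.

Apply the first bound of Lemma 1(iii) on the support of $\beta$. These coordinates contribute at most $(1+t^2)d/n\to0$. Off the support, $\mu/\sqrt n$ agrees with $(G^*+O(\tau))\beta$. Applying the second bound there gives
$$R_n\le\int(1-x)^2d\nu+f_\beta^2+o(1)(1+\|\beta\|^2),\qquad f_\beta=\|\operatorname{diag}(c)\,G^*\beta\|.$$

Fix a unit vector $\beta$. Sign symmetry gives $E[H_{ij}H_{il}]=0$ for $j\ne l$. So (A.1) implies $Ef_\beta^2=\sum_j\gamma(c_j)\beta_j^2+o(1)$, uniformly in $\beta$. As a function of $O$, $f_\beta$ is 8-Lipschitz. It therefore exceeds its mean by $\eta$ with probability at most $2e^{-\eta^2n/C}$. The $d$-sparse unit vectors have an $\eta$-net of size $\binom nd(3/\eta)^d=e^{o(n)}$. A union bound over the net, together with $\|G^*\|=O(1)$, completes the proof. $\square$

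**Proof of Theorem 1:** Take $k=\lceil n/\sqrt s\rceil$. Then $n/(sk)\to0$, and the matrices with at most $k$ nonzero entries per row form a thin family. Lemmas 1(ii) and A.4 give
$$\inf_A\frac1n\sum_iE[h(v_i)]\ge\Psi(\rho)-o_p(1).\tag{A.5}$$
The lower bound follows from Lemma 1(i).

For the upper bound, integrate Lemma A.5 with $d=s$, using $E\beta_j^2=\rho/n$. This gives $\bar R_n(A^*,m^*)\le Q_\rho(\nu)+o_p(1)$. Finitely supported measures on $(0,1]$ are weakly dense and $Q_\rho$ is weakly continuous, so $Q_\rho(\nu)$ can be made arbitrarily close to $\Psi(\rho)$. $\square$

**Proof of Proposition 1:** The representation $K(x,y)=\int_0^\infty x^2e^{-tx^2}\,y^2e^{-ty^2}\,dt$ shows that $K$ is positive semidefinite. Hence $Q_\rho$ is convex.

Let $c=4/(4+\rho)$ and $\varphi(x)=(1-x)^2+\rho K(x,c)$. The point mass $\delta_c$ has $Q_\rho(\delta_c)=\rho/(4+\rho)$, and
$$Q_\rho(\nu)-Q_\rho(\delta_c)=\int\big(\varphi-\varphi(c)\big)\,d\nu+\frac\rho2\iint K\,d(\nu-\delta_c)\,d(\nu-\delta_c).$$
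Using $\rho c=4(1-c)$, we find
$$\varphi(cu)-\varphi(c)=c(u-1)^2\Big(c-(1-c)\frac{2u}{1+u^2}\Big).$$
If $\rho\le4$, then $c\ge1/2$ and this expression is nonnegative, which proves (i). If $\rho>4$, it is negative for $u\neq1$ close to one. Moving a small mass from $c$ to $cu$ then lowers $Q_\rho$, which proves (ii).

For (iii), let $\theta$ be the measure with density $4/(\pi\rho y^2)$ on $[a,b]$. Since $\int_0^\infty K(x,y)y^{-2}dy=\pi x/2$,
$$2x-\frac4\pi\Big(a+\frac{x^2}b\Big)\le\rho\int K(x,y)\,d\theta(y)\le2x,$$
and consequently
$$\frac\rho2\iint K\,d\theta\,d\theta\le\int x\,d\theta=\frac4{\pi\rho}\log\frac ba.$$
First take $a=1/\rho$ and $b=4/\pi$. Positive semidefiniteness gives, for every $\nu$,
$$Q_\rho(\nu)\ge\int\Big((1-x)^2+\rho\int K\,d\theta\Big)d\nu-\frac\rho2\iint K\,d\theta\,d\theta\ge1-\frac4{\pi\rho}\Big(1+\log\frac{4\rho}\pi\Big).$$
Next take $a=4/(\pi\rho)$ and $b=1$. Then $\nu=\theta+a\delta_0$ is a probability measure, and
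$$Q_\rho(\nu)\le1-\int x\,d\theta+\int x^2d\theta\le1-\frac4{\pi\rho}\Big(\log\frac{\pi\rho}4-1\Big).\qquad\square$$

**Proof of Proposition 2:** Suppose that bounded nonrandom numbers $\bar v_i$ satisfy
$$\frac1n\sum_iE\big[|v_i-\bar v_i|\,1(i\notin J)\,\big|\,W\big]\overset p\to0.$$
Then $\inf_m\bar R_n=n^{-1}\sum_ih(\bar v_i)+o_p(1)$. The lower bound is Lemma 1(i). The upper bound is Lemma 1(iii) with $c_i=1/(1+\bar v_i)$ and $t=(n/s)^{1/4}$.

For the symmetric choice, $\sqrt NA_{ij}=\sqrt nH_{ij}/2$ for $i\ne j$, up to errors whose average square is $O_p(\tau^2)$. Given column $i$ of $W$, the variables $\sqrt nH_{ij}$, $j\ne i$, are independent $N(0,\Omega_{ii})$. So the condition holds with $\bar v_i=\rho/4$.

For Gram–Schmidt, Bartlett's decomposition shows that the entries of $\sqrt NA$ above the diagonal are independent standard normal. So the condition holds with $\bar v_i=\rho(1-i/n)$, and the limit is $\int_0^1h(\rho x)\,dx=1-\rho^{-1}\log(1+\rho)$.

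For principal components, each row of $A$ has norm $1+o_p(1)$ and, up to sign, a uniformly distributed direction. Hence $v_i=\rho\tau^{-2}(1+o_p(1))\to\infty$. Lemma 1(i) gives the lower bound one, which least squares attains. $\square$

The next two proofs use truncated loss. Let $z_\kappa=E\min\{Z_1^2,\kappa\}$, which tends to one as $\kappa\to\infty$. If $\mu_i$ is normal with any mean and variance $v$, its posterior given $X_i$ is normal with variance $h(v)\le1$. Anderson's inequality then gives, for every function $m$,
$$E\min\{(m(X_i)-\mu_i)^2,\kappa\}\ge z_\kappa h(v).\tag{A.6}$$

**Proof of Theorem 2:** *Upper bounds.* Lemma A.5 with $d=s$ and $\nu$ a point mass at $4/(4+\rho)$ gives the bound $\rho/(4+\rho)$.

Now let $s/\sqrt n\to0$, and fix $\nu$ with finite support in $(0,1]$. Divide the indices into blocks with sizes between $\sqrt n$ and $3\sqrt n$. Assign the $c_j$ so that their distributions within blocks converge uniformly to $\nu$.

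Consider a block of size $q$, a unit vector $x$ on that block, and a uniform rotation $O$ of the block. The sum $\sum_j\gamma(c_j)(Ox)_j^2$ has mean $\int\gamma\,d\nu+o(1)$. By (F2), it exceeds its mean by $\eta$ with probability at most $2e^{-\eta^2q/C}$. The $s$-sparse unit vectors on the block have an $\eta$-net of size $e^{o(q)}$. It follows that there is a nonrandom block-diagonal rotation $O_0$ such that
$$\sum_j\gamma(c_j)(O_0\beta)_j^2\le\Big(\int\gamma\,d\nu+o(1)\Big)\|\beta\|^2\qquad\text{for all }s\text{-sparse }\beta.$$
The design $WO_0'$ has the same distribution and column space as $W$. Its coefficient vector $O_0\beta$ has at most $3s\sqrt n=o(n)$ nonzero entries. Lemma A.5, applied to this design, bounds worst-case risk by $Q_\rho(\nu)+o_p(1)$. It remains to let $Q_\rho(\nu)$ approach $\Psi(\rho)$.

*Lower bounds.* Consider any prior under which, given some auxiliary variables, $\mu_i$ is normal with variance $v_i$. By (A.6),
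$$\sup_{\beta\in\Theta}R_n(A,m,\beta)\ge\frac{z_\kappa}n\sum_iE[h(v_i)]-\kappa P(\beta\notin\Theta).\tag{A.7}$$
The spike and normal prior with parameters $(s,\rho')$, where $\rho'<\rho$, has $P(\beta\notin\Theta)\to0$. So (A.5), (A.7) and continuity of $\Psi$ give the lower bound $\Psi(\rho)$.

It remains to treat $s/\sqrt n\to\infty$. Let $k=\lceil\sqrt n\rceil$ and $r=\lfloor s/(2k)\rfloor$, so that $r\to\infty$ and $r^2/n\to0$. Given $A$, take $B$ as in Lemma 1(ii). Fix $\ell$, a number $\delta\in(0,1/8)$, and $\rho_0,\rho_1>0$ with $\sqrt{\rho_0}+\sqrt{\rho_1}<\sqrt\rho$.

Suppose first that $|\mathcal I|\ge\delta n$. By (A.4), the sum of $D_{ij}^2$ over distinct $i,j\in\mathcal I$ is $O(n^2)$. Let $\mathcal E$ be the set of pairs in $\mathcal I\times\mathcal I$ with $i=j$ or $\max\{D_{ij}^2,D_{ji}^2\}>\sqrt r$. Then $|\mathcal E|\le n+Cn^2/\sqrt r=o(n^2)$. On $\mathcal I\times\mathcal I$, define
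$$\Gamma_{ij}=D_{ij}^2\,1\big((i,j)\notin\mathcal E\big).$$
Let $\mathcal P$ be the set of probability vectors on $\mathcal I$ whose entries are at most $1/(\delta n)$.

For $q\in\mathcal P$, let $x_i$ be $\delta nq_i$ rounded down to a multiple of $1/n$, with $x_i=0$ outside $\mathcal I$. Put $w_{ij}=x_ix_j1((i,j)\notin\mathcal E)$. These weights range over a nonrandom set of size $e^{o(n^2)}$, and $\bar w=\delta^2-o(1)$. Since $a^2+b^2\ge(a+b)^2/2$, Lemma A.3 gives
$$q'\Gamma q\ge\frac{\|D+D'\|_w^2}{4\delta^2}\ge\frac14-o_p(1),$$
uniformly in $A$ and $q$. By the minimax theorem,
$$\max_{p\in\mathcal P}\min_{q\in\mathcal P}q'\Gamma p=\min_{q\in\mathcal P}\max_{p\in\mathcal P}q'\Gamma p\ge\frac14-o_p(1).$$
Let $p$ be a maximizer. With probability tending to one, fewer than $\delta n$ indices $i\in\mathcal I$ have $(\Gamma p)_i<1/4-\delta$. Otherwise the uniform distribution on those indices would belong to $\mathcal P$ and violate the last display.

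Now take the prior $\beta=\beta^{(0)}+\beta^{(1)}$, with independent terms. The first is spike and normal with parameters $(\lfloor s/2\rfloor,\rho_0)$. The second is
$$\beta^{(1)}=\sqrt{\rho_1/r}\,\sum_{l=1}^r\zeta_l\,b_{j_l},$$
where the $j_l$ are drawn from $p$ and the $\zeta_l$ are standard normal, all independently. If $|\mathcal I|<\delta n$, set $\beta^{(1)}=0$ instead.

This $\beta$ has at most $s/2+rk\le s$ nonzero entries. The $j_l$ are distinct with probability at least $1-r^2/(\delta n)\to1$. By (A.3) and orthonormality of the $u_j$, we then have $\|\beta^{(1)}\|^2\le\rho_1+o_p(1)$. Hence $P(\beta\notin\Theta)\to0$.

Given the support of $\beta^{(0)}$ and the $j_l$, each $\mu_i$ is normal, and its variance $v_i$ is the sum of the contributions of the two terms. For $i\notin\mathcal I$, Lemma 1(ii) gives $E[h(v_i)]\ge h(\rho_0\ell^2)-o(1)$. For $i\in\mathcal I$ with $(\Gamma p)_i\ge1/4-\delta$, we have
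$$v_i\ge S=\frac{\rho_1}r\sum_l\Gamma_{ij_l},\qquad ES\ge\rho_1(1/4-\delta),\qquad\operatorname{var}S\le\frac8{\sqrt r}(ES)^2.$$
Therefore, by (A.2),
$$\frac1n\sum_iE[h(v_i)]\ge(1-\delta)\min\big\{h(\rho_0\ell^2),\ h(\rho_1(1/4-\delta))\big\}-o_p(1).$$
Insert this in (A.7). Let $\kappa,\ell\to\infty$ and $\delta\to0$, and then let $\rho_1\uparrow\rho$. The resulting bound is $h(\rho/4)=\rho/(4+\rho)$. $\square$

**Proof of Theorem 3:** Fix $W$ and $A$. All $o(1)$ terms below are uniform in both. Fix $\kappa$ and $\eta$, and let
$$\psi_m(u)=E\min\{(m(u+Z_1)-u)^2,\kappa\}.$$

*Step 1: averaging over the noise.* The sets $\{(x,u):(m(x)-u)^2>y\}$, indexed by $m\in\mathcal M$ and $y$, form a VC class, because they are defined by boundedly many polynomial inequalities. Apply (F4) conditionally on $\beta$ and integrate over $y\in[0,\kappa]$. This shows that the expectation in the theorem is at least
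$$E\Big[\inf_{m\in\mathcal M}\frac1n\sum_i\psi_m(\mu_i)\Big]-o(1).\tag{A.8}$$
Each $\psi_m$ is bounded by $\kappa$. Writing it as an integral against the normal density centered at $u$ shows that it is $(\kappa+2\sqrt\kappa)$-Lipschitz.

There is also a $T$ such that $\psi_m(u)\ge z_\kappa-\eta$ for all $m\in\mathcal M$ and $|u|\ge T$. To verify this, let $u>\sqrt\kappa$; negative $u$ is symmetric.

- For pretest, truncated loss is at least $\min\{Z_1^2,\kappa\}$.
- For lasso, it equals $\min\{(Z_1-\lambda)^2,\kappa\}$ when $Z_1>-u$, and Anderson's inequality applies.
- For ridge with slope $\alpha$, Anderson's inequality gives $\psi_m\ge\alpha^2z_\kappa$. This suffices for $\alpha\ge1-\eta/2$. For smaller $\alpha$, $\psi_m(u)\to\kappa$ uniformly as $u\to\infty$.

Choose $\ell$ so that any normal variable with second moment above $\ell$ lies in $[-T,T]$ with probability at most $\eta$.

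*Step 2: weakening dependence.* Draw independent uniform indices $i_1,i_2,\dots$. Let $\mathcal F_r$ be generated by $J$ and $(i_l,\mu_{i_l})_{l\le r}$. Given $\mathcal F_r$, the vector $\mu$ is normal with some covariance matrix $M^{(r)}$. Let $\mathcal I_r=\{i:E[\mu_i^2\mid\mathcal F_r]\le\ell\}$.

Revealing $\mu_j$ lowers $M^{(r)}_{ii}$ by $(M^{(r)}_{ij})^2/M^{(r)}_{jj}$, with $0/0=0$. Hence the expectation of $n^{-1}\sum_i\min\{M_{ii}^{(r)},\ell\}$ falls from step $r$ to step $r+1$ by at least
$$\frac1{\ell n^2}E\sum_{i,j\in\mathcal I_r}\big(M^{(r)}_{ij}\big)^2.$$
It can fall by at most $\ell$ in total. So there is an $r\le\sqrt s$ with
$$\frac1{n^2}E\sum_{i,j\in\mathcal I_r}\big(M^{(r)}_{ij}\big)^2\le\frac{\ell^2}{\sqrt s}.\tag{A.9}$$
Fix this $r$.

For jointly normal $x,y$ and an $a$-Lipschitz function $\psi$, Gaussian interpolation gives $|\operatorname{cov}(\psi(x),\psi(y))|\le a^2|\operatorname{cov}(x,y)|$. By (A.9),
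$$\frac1n\sum_{i\in\mathcal I_r}\big(\psi_m(\mu_i)-E[\psi_m(\mu_i)\mid\mathcal F_r]\big)$$
therefore tends to zero in mean for each $m$. The same holds for the supremum of its absolute value over $m$. This is because the $\psi_m$ have finite uniform nets on every compact interval, and the $\mu_i$ in the sum have conditional second moments at most $\ell$.

Now apply (A.6) conditionally on $\mathcal F_r$ for $i\in\mathcal I_r$, and use the choice of $T$ and $\ell$ for the other indices. The expression in (A.8) is at least
$$\frac{z_\kappa}n\sum_iE\big[h(M^{(r)}_{ii})\big]-2\eta-o(1).\tag{A.10}$$

*Step 3: the remaining variances.* Condition on $i_1,\dots,i_r$ and fix $i$. With $y(\alpha)=a_i-\sum_l\alpha_la_{i_l}$,
$$M^{(r)}_{ii}=\min_\alpha\frac{\rho N}s\sum_{j\in J}y_j(\alpha)^2.$$
The sets $\{j:y_j(\alpha)^2>x\}$, indexed by $(\alpha,x)$, are cut out by unions of two half-spaces in $r+1$ dimensions. Their VC dimension is thus $O(\sqrt s)$. By (F4) and Markov's inequality, with probability $1-O(s^{-1/8})$ their relative frequencies in $J$ are all within $s^{-1/8}$ of those in $\{1,\dots,n\}$. On this event, with $k=\lceil ns^{-1/8}\rceil$,
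$$\frac1s\sum_{j\in J}y_j(\alpha)^2\ge\frac1n\int_0^\infty\big(\#\{j:y_j(\alpha)^2>x\}-k\big)_+\,dx\qquad\text{for all }\alpha.$$
The integral is the squared distance from $y(\alpha)$ to the $k$-sparse vectors.

Let $b_i$ be a closest point to $a_i$ among sums of a $k$-sparse vector and a vector in the span of $a_{i_1},\dots,a_{i_r}$. We have shown that $M^{(r)}_{ii}\ge\rho\|g_i\|^2$ with probability $1-o(1)$, where $g_i=(a_i-b_i)/\tau$ does not depend on $J$. The matrix $B$ is the sum of a matrix with at most $kn=o(n^2)$ nonzero entries and one of rank at most $\sqrt s$. Such matrices form a thin family. By Lemma A.4, (A.10) is at least $z_\kappa\Psi(\rho)-2\eta-o_p(1)$. Let $\kappa\to\infty$ and $\eta\to0$. $\square$

**Proof of Theorem 4:** For $\delta\in(0,1)$, take $B$ and $g_i$ as in Lemma 1(ii), with $k=\lceil\delta n\rceil$. We claim that, for some universal $\delta$,
$$\inf_A\frac1n\sum_i\min\{\|g_i\|^2,1\}\ge\delta\tag{A.11}$$
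with probability at least $1-1/n$, for all large $n$, all $N\ge n$ and all regular $\Lambda$.

If not, there is a sequence with $n\to\infty$ and $\delta\to0$ along which (A.11) fails with probability above $1/n$. When it fails for some $A$, at most $\delta n$ rows of $G$ have norm above one. The other rows form a matrix with squared Frobenius norm at most $\delta n$, which has at most $\delta n$ singular values above one. Hence $G=G_1+G_2$ with
$$\operatorname{rank}G_1\le2\delta n,\qquad\|G_2\|\le1,\qquad\|G_2\|_F^2\le\delta n.$$
Put $B_1=B+\tau G_1=A-\tau G_2$. The matrix $T=\sqrt N(B_1'B_1-I_n)$ belongs to a thin family. Since $\|A\|^2\le5$ and $\tau\le1$,
$$\|\sqrt nH-T\|_F=\sqrt n\,\|A'G_2+G_2'A-\tau G_2'G_2\|_F\le6n\sqrt\delta=o(n).$$
Apply Lemma A.2 with $U=I_n$ and all off-diagonal weights equal to one. It shows that this event has probability at most $e^{-n^2/C}$, a contradiction. This proves the claim.

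Since $h(\rho x)\ge h(\rho)\min\{x,1\}$, Lemma 1(ii) and (A.11) give
$$\frac1n\sum_iE[h(v_i)]\ge\frac{\delta\,h(\rho)}{1+1/\delta}\ge\frac{\delta^2}2R^2.$$
Part (i) follows from Lemma 1(i).

In case (ii), $(\widehat\mu_i-\mu_i)^2\ge\min\{\mu_i^2,Z_i^2\}\,1(\mu_iZ_i<0)$. Given $J$, the right side has expectation at least
$$\tfrac12\min\{v_i,1\}\,E\min\{Z_1^2,Z_2^2\}=\tfrac12(1-2/\pi)\min\{v_i,1\}\ge h(v_i)/6.$$
Both parts thus hold with $c_0=\delta^2/12$. $\square$

**Proof of Corollary 1:** Write $W=W_0\Sigma^{1/2}$, where $W_0$ has standard normal entries. If $A=B+\tau G$ is an orthogonalization for $W$, then
$$A\Sigma^{-1/2}=B\Sigma^{-1/2}+\tau G\Sigma^{-1/2}$$
is one for $W_0$. Multiplication by $\Sigma^{-1/2}$ preserves thinness, and $\|g_i\|^2\ge a\|\Sigma^{-1/2}g_i\|^2$. Lemma A.4 therefore holds with $\Psi(a\rho)$ on its right side, and (A.11) holds with $\|g_i\|^2/a$ in place of $\|g_i\|^2$. No other step in the three lower bounds uses the distribution of $W$. $\square$
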